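# A Square-Root Law for the Pre-Log of Noncoherent Fading Multiple-Access Channels with Many Short Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ single-antenna users who send messages of equal size to a receiver with $n_r$ antennas in $n$ channel uses. The fading is stationary Rayleigh with bandwidth $\lambda_D$, and no terminal knows its realisation. We ask which sum pre-log is achievable, with vanishing per-user error probability, when $n/K=o(\log\mathsf{SNR})$. For $\theta=\sqrt{2\lambda_Dn_r}<1/2$, we show that the answer lies between $n_r(1-2\theta)$ and $n_r(1-2\theta+C\theta^{6/5})$, where $C$ is an absolute constant. The lower bound is obtained with pilots and nearest neighbour decoding. The upper bound holds for all codes and decoders. Thus, for small $\theta$, the relative loss is asymptotically $2\theta$, whereas it is $O(\theta^2)$ for long messages.

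## I. Introduction and Channel Model

Asyhari, Koch and Guillén i Fàbregas [1], [2] compared two ways of sharing a noncoherent bandlimited fading channel. In joint transmission, every user sends pilots at the Nyquist rate of the fading, so the overhead grows with the number of users. Time-division multiple access (TDMA) avoids this growth, but it relies on slots whose length tends to infinity before the signal-to-noise ratio (SNR) does.

Neither scheme suits a large population of users with a few symbols each. There is no room for everybody's pilots, and the slots are too short to reveal that the fading is bandlimited. We ask whether a positive pre-log survives in this regime, and how large it can be.

The output at receive antenna $i\in\{1,\dots,n_r\}$ and time $k$ is

$$Y_k(i)=\sqrt{\mathsf{SNR}}\sum_{s=1}^K H_{s,k}(i)\,x_{s,k}+Z_k(i).\tag{1}$$

The noise samples are i.i.d. $\mathcal{CN}(0,1)$. The $Kn_r$ fading processes are independent of one another, of the noise and of the inputs. Each is stationary and circularly-symmetric Gaussian, with unit variance and spectral density $f_H$. We assume that $f_H$ is continuous and positive on $(-\lambda_D,\lambda_D)$ and zero elsewhere, where $\lambda_D<1/2$. Logarithms are natural, and

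$$\Lambda=\log\mathsf{SNR},\qquad \mu=2\lambda_D,\qquad \theta=\sqrt{n_r\mu},\qquad B=n/K .$$

The messages are independent and uniform on a set $\mathcal M$ with $|\mathcal M|\ge2$. Each user maps its message to a codeword in $\mathbb C^n$ of energy at most $B$, so that $\mathsf{SNR}$ bounds the total received SNR per antenna. The per-user error probability $P_e$ is the expected fraction of wrongly decoded messages.

We consider families of codes indexed by the SNR, with $P_e\to0$ as $\mathsf{SNR}\to\infty$. The parameters $n$, $K$, $|\mathcal M|$ and the codebooks may depend on the SNR in any way. A family has *short messages* if $B=o(\Lambda)$. This includes the case where $K$ is a fixed fraction of $n$ and $n$ grows arbitrarily fast.

## II. Transmission Scheme

The scheme divides the band into $m$ sub-bands, where $n_r<m<1/\mu$, and leaves a guard band of width about $\mu$ in each. This is the time-frequency dual of multicarrier transmission with a cyclic prefix, as proposed by Dean, Chowdhury, Grimwood and Goldsmith [3].

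Let $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. For a fixed $\eta>0$, define the taper

$$\omega(t)=\operatorname{sinc}^{2\lceil\Lambda\rceil}\!\big(\eta t/\lceil\Lambda\rceil\big),\qquad t_0=\big\lceil\lceil\Lambda\rceil/\eta\big\rceil .$$

Its Fourier transform is a probability density on $[-\eta,\eta]$. For $|t|\ge t_0$ we have $\omega(t)\le\pi^{-2\Lambda}(t_0/t)^2$. Hence, at large SNR and for every real $\tau$,

$$\sum_{k\in\mathbb Z:\ |k-\tau|\ge t_0}\omega(k-\tau)\le e^{-2\Lambda}.\tag{2}$$

Take $\eta$ so small that $w=\frac1{2m}-\lambda_D-3\eta>0$, and let $a=\frac1{2m}-\eta$. The transmit pulse and the receive filter of sub-band $j\in\{1,\dots,m\}$ are

$$g_j(t)=2a\operatorname{sinc}(2at)\,\omega(t)e^{2\pi\mathrm ijt/m},\qquad \psi_j(t)=\operatorname{sinc}(2wt)\,\omega(t)e^{2\pi\mathrm ijt/m}.$$

Let $n=\lceil\Lambda^2\rceil$. The *pulse positions* are the multiples of $1/(2w)$ in $[t_0,n-t_0]$, and each is assigned to $n_r$ users. Thus $B$ tends to the constant $1/(2wn_r)$. A user at position $\tau$ sends

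$$x_k=c\sum_{j=1}^m\xi_j\,g_j(k-\tau),\qquad k=1,\dots,n,$$

where the constant $c>0$ enforces the energy constraint.

The first $n_r$ symbols $\xi_j$ are pilots: the users at one position send the $n_r$ different standard basis vectors. The other $m-n_r$ symbols are data from a square QAM constellation in the unit disc with $e^{(1-\delta+o(1))\Lambda}$ points, where $\delta>0$ is small.

The receiver correlates each output with $\psi_j(\cdot-\tau)$. It estimates the $n_r\times n_r$ fading matrix at position $\tau$ from the pilot sub-bands. It then applies the nearest neighbour rule in each data sub-band. We call this the *sub-band scheme*.

## III. The Many-User Pre-Log

The sum pre-log of a family of codes is

$$\limsup_{\mathsf{SNR}\to\infty}\frac{K\log|\mathcal M|}{n\log\mathsf{SNR}} .$$

Let $\Pi^*$ be its supremum over all families with short messages.

For one peak-limited user and one receive antenna, the capacity pre-log is $1-\mu$ [4]. With $n_r$ antennas at both ends, Etkin and Tse [5] obtained the lower bound $n_r(1-\theta^2)$. For $n_r$ separate users, the joint-transmission scheme of [1], [2] gives $n_r(1-n_r/L^*)$, where $L^*=\lfloor1/\mu\rfloor$. For block fading, the pre-log region of two single-antenna users was found in [6]. In all these results the messages are arbitrarily long.

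Channels whose number of users grows with the blocklength were introduced in [7], and short messages with the per-user error criterion in [8]. The closest model to ours that we know is that of Kowshik and Polyanskiy [9]. Their fading is constant in time, so each user has one unknown coefficient, and their main concern is the energy per bit.

Our results are as follows.

**Theorem 1.** For every integer $m$ with $n_r<m<1/\mu$, the sub-band scheme gives

$$\Pi^*\ge n_r\Big(1-\frac{n_r}m\Big)(1-m\mu).\tag{3}$$

*Proof:* See Section V-A.

**Theorem 2.** There is an absolute constant $C$ such that, for every $n_r$ and every fading law of Section I,

$$\Pi^*\le n_r\big(1-2\theta+C\theta^{6/5}\big).\tag{4}$$

*Proof:* See Sections V-B and V-C.

**Corollary 1.** If $\theta<1/2$, then

$$2\theta-C\theta^{6/5}\le1-\frac{\Pi^*}{n_r}\le2\theta .$$

*Proof:* The choice $m=\lceil\theta/\mu\rceil$ is admissible in (3). It gives $n_r/m\le\theta$ and $m\mu\le\theta+\mu$. The cross term in (3) is $n_r\mu\ge\mu$. ∎

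**Remark 1.** The scheme spends a fraction of about $\theta$ on pilots and as much again on guard bands. By Theorem 2, nonlinear signalling, superposition at different power levels and joint blind estimation cannot reduce this total to first order. The statement is uniform in $n_r$, so it covers arrays that grow as $o(1/\lambda_D)$.

**Remark 2.** The bounds determine the leading term of the loss, but not the next one. We have not optimised $C$ or the exponent $6/5$.

## IV. Sub-Bands vs. Time Slots

We next compare the sub-band scheme with schemes that serve the users in time slots. Both propositions below are proved in Section V-D.

### A. Short Slots

**Proposition 1.** Suppose that the time instants are partitioned into slots of at most $T=o(\Lambda)$ instants each, not necessarily consecutive, and that every user is confined to one slot. Then the sum pre-log is zero.

Thus, with short messages, TDMA with equal slots has pre-log zero whatever code is used within the slots. The same holds for joint transmission within groups of a fixed size.

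### B. Long Slots

**Proposition 2.** Let $B$ be integer-valued with $B/\Lambda\to\infty$ and $B\le\Lambda^2$. For every integer $L$ with $n_r<L<1/\mu$, sum pre-logs arbitrarily close to $n_r(1-n_r/L)$ are achievable.

For small $\theta$ and the largest such $L$, this exceeds the right-hand side of (4). Hence $\log\mathsf{SNR}$ channel uses per user is the scale that separates a loss of $2\theta$ from a loss of $O(\theta^2)$. We do not determine the pre-log when $B/\Lambda$ tends to a positive constant.

### C. Typical Values

The table lists relative losses for two values of $1/\mu$ that are quoted in [1] for urban environments. The entries are achievable losses. Since $C$ is not explicit, Theorem 2 does not certify that they are close to optimal at these particular values.

| $1/\mu$ | $n_r$ | Long messages [1] | Short messages, by (3) |
|---|---|---|---|
| 5000 | 1 | 0.02% | 2.8% |
| 125 | 1 | 0.8% | 17.1% |
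| 125 | 4 | 3.2% | 32.6% |

## V. Proofs

### A. Proof of Theorem 1

For $|\lambda|\le\lambda_D$ and pulse positions $\tau,\tau'$, we claim that

$$\sum_{k\in\mathbb Z}e^{2\pi\mathrm i\lambda k}g_j(k-\tau)\overline{\psi_{j'}(k-\tau')}=e^{2\pi\mathrm i\lambda\tau}\,\mathbf 1\{j=j',\ \tau=\tau'\}.$$

As a function of real $k$, the summand has its spectrum within $1/m-2\eta$ of $(j-j')/m$. By Poisson summation, the sum vanishes for $j\ne j'$ and equals the integral for $j=j'$. The transform of $g_j$, shifted by $\lambda$, equals one on the spectrum of $\psi_j$. The integral is therefore $e^{2\pi\mathrm i\lambda\tau}\overline{\psi_j(\tau-\tau')}$, which proves the claim.

By the spectral representation of the fading, the filter output at position $\tau$ and sub-band $j$ is

$$c\sqrt{\mathsf{SNR}}\;\mathbb H(\tau)\boldsymbol\xi_j+\boldsymbol z_j .$$

Here $\boldsymbol\xi_j$ collects the symbols of the $n_r$ users at $\tau$. The matrix $\mathbb H(\tau)$ is the bandlimited interpolation of their fading. It has i.i.d. $\mathcal{CN}(0,1)$ entries and does not depend on $j$. The vector $\boldsymbol z_j$ consists of filtered noise and the truncation error, and has bounded second moment by (2).

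The pilots thus give an estimate $\hat{\mathbb H}$ for which $\mathsf{SNR}\,\mathsf E\|\hat{\mathbb H}-\mathbb H\|^2$ is bounded. With probability $1-o(\Lambda^{-2})$, each of $\|\boldsymbol z_j\|$, $\sqrt{\mathsf{SNR}}\|\hat{\mathbb H}-\mathbb H\|$ and $\|\mathbb H^{-1}\|$ is at most $e^{\sqrt\Lambda}$. On this event the observation is within $e^{o(\Lambda)}$ of the correct candidate, while distinct candidates are at least $e^{\delta\Lambda/2-o(\Lambda)}$ apart. Hence $P_e\to0$.

The sum pre-log is $2wn_r(m-n_r)(1-\delta)$. Letting $\eta,\delta\to0$ gives (3). ∎

### B. Proof of Theorem 2

In this subsection and the next, $O(\cdot)$ hides absolute constants and is asserted for large SNR. The symbol $o(\cdot)$ refers to $\mathsf{SNR}\to\infty$ for a fixed channel and family of codes, uniformly over users and over the frames defined below. We write $A\lesssim A'$ for $A\preceq e^{o(\Lambda)}A'$, and $\|u\|_\Sigma^2=u^*\Sigma^{-1}u$. The entrywise product is denoted by $\circ$. Entrywise multiplication by a positive semidefinite matrix preserves the order $\preceq$.

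Concatenating copies of a code, with new users in each copy, preserves $B$, $P_e$ and the pre-log. We may therefore assume that $n/\Lambda\to\infty$.

Let $X$ denote the transmitted codewords. Fano's inequality for each user and the independence of the messages give

$$(1-o(1))K\log|\mathcal M|\le I(X;Y)\le n_rn\log(1+\mathsf{SNR}).\tag{5}$$

In particular $\Pi^*\le n_r$, so it suffices to treat $\theta$ below a small absolute constant. Put

$$\epsilon=\theta^{1/5},\quad m_0=\theta/\mu,\quad J=\lceil\theta^{-3}\rceil,\quad N=J\lceil\epsilon m_0\Lambda\rceil,\quad M=\lfloor(1-\epsilon)\mu N\rfloor .$$

Note that $N/\Lambda$ tends to a constant. Take $\omega$ and $t_0$ from Section II with $\eta=\epsilon\mu/4$. Cut the time axis into intervals of length $N+2t_0$, and call the middle $N$ instants of each a *frame*. We have $2t_0/N\le\epsilon\theta$.

Label the instants of a frame by $k=0,\dots,N-1$, and let $z_k=e^{2\pi\mathrm ik/N}$. We identify a function $f$ on the unit circle with the vector $(f(z_k))_k$. Vectors are multiplied entrywise, and $D_f$ is the diagonal matrix with diagonal $f$.

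Let $x_s\in\mathbb C^N$ be the part of the codeword of user $s$ that lies in the frame, and let $G=\sum_sx_sx_s^*$. Given $X$, the output of each antenna is Gaussian with covariance $I+e^\Lambda G\circ R$, where $R$ is the covariance matrix of the fading. Define

$$P_j=\Big[\sum_{l=0}^{j-1}z_k^l\bar z_{k'}^{\,l}\Big]_{k,k'},\qquad \Phi_G(j)=\log\det(I+e^\Lambda G\circ P_j),\qquad \phi(j)=\frac{\mathsf E\,\Phi_G(j)}{N\Lambda}.$$

**Lemma 1.** $h(Y|X)\ge n_rN\Lambda\sum_{\rm frames}\phi(M)-o(n\Lambda)$.

*Proof:* Let $W_a$ be the convolution on $\mathbb Z$ of the indicator of the $a$-th interval with $\omega/\sum_k\omega(k)$. Then $W_a\ge0$ and $\sum_aW_a\le1$. By (2), $W_a\ge1-e^{-2\Lambda}$ on the $a$-th frame.

Let $\mathsf T$ be the matrix whose columns are the sequences $W_a(k)e^{2\pi\mathrm i(l-M/2)k/N}$, for all $a$ and $0\le l<M$. Its absolute row and column sums show that $\|\mathsf T\|^2\le M(N+2t_0)$. Its columns have their spectra in $|\lambda|\le(1-\epsilon/2)\lambda_D$, where $f_H$ is bounded below. Hence $\mathsf T\mathsf T^*\lesssim R$.

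Restrict the rows to the union of the frames, and replace each $W_a$ by the indicator of its frame. By the same row and column estimate, this changes $\mathsf T$ by a matrix of squared norm at most $e^{-\Lambda}$. Therefore, after a diagonal unitary conjugation of the left-hand side,

$$\bigoplus_{\rm frames}P_M\preceq e^{o(\Lambda)}R+2e^{-\Lambda}I .$$

Take the entrywise product with the analogue of $G$ for the whole block, whose trace is at most $n$. Then apply $\log\det(I+e^\Lambda\,\cdot\,)$. The last term contributes at most $2n$, and the factor $e^{o(\Lambda)}$ contributes $o(n\Lambda)$. Restoring the instants outside the frames can only increase the determinant. ∎

The main step is to show that a frame with small $\phi(M)$ cannot have an output of nearly full entropy.

**Lemma 2.** There is an absolute constant $C_1$ such that the following holds for small $\theta$. If a frame satisfies $\mathsf E\operatorname{tr}G\le N\Lambda$ and $\phi(M)\le2\theta(1-C_1\epsilon)$, then its output $Y_{\rm fr}$ satisfies

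$$h(Y_{\rm fr})\le n_rN\Lambda\,(1-2\theta+o(1)).$$

We first deduce the theorem. A frame with $\mathsf E\operatorname{tr}G\le N\Lambda$ always has $h(Y_{\rm fr})\le n_rN\Lambda(1+o(1))$. Whether or not $\phi(M)$ meets the condition of Lemma 2, such a frame therefore satisfies

$$h(Y_{\rm fr})-n_rN\Lambda\,\phi(M)\le n_rN\Lambda\,(1-2\theta+2C_1\epsilon\theta+o(1)).$$

The frames of higher energy contain at most $n/\Lambda$ instants. Together with the instants outside the frames, they make up a fraction at most $\epsilon\theta+o(1)$ of the block. By the Gaussian entropy bound, their outputs have entropy at most $n_rn\Lambda(\epsilon\theta+o(1))$. Subadditivity of entropy and Lemma 1 now give

$$I(X;Y)\le n_rn\Lambda\,(1-2\theta+O(\epsilon\theta)),$$

and (4) follows from (5). ∎

### C. Proof of Lemma 2

The plan is as follows. Most codewords lie close to a known space once they are multiplied by a polynomial of low degree. We call the zeros of this polynomial the *poles* of the codeword. There are at most about $\kappa N$ poles, and describing a codeword takes on average about $\bar m$ coordinates per pole, where $\kappa+\mu\bar m\approx\phi(M)$. Filling $n_rN$ output dimensions requires $\kappa\bar m\ge n_r$, and hence $\phi(M)\ge2\theta$, up to small errors. We carry out this count on the $\ell$ most significant nats of each output sample.

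Put

$$\ell=\epsilon^4\Lambda,\qquad \Lambda'=(1-\epsilon)\Lambda,\qquad r=\big\lceil\sqrt{(B+1)\Lambda}\,\big\rceil,$$

$$\kappa=\phi(r),\qquad \bar m=\frac{N(\phi(M)-\kappa)}{M-r}.$$

The short-message assumption gives $B=o(r)$ and $r=o(\Lambda)$. Since $0\le\kappa\le\phi(M)\le2\theta$, we have

$$\bar m=O(m_0),\qquad \kappa\bar m\le(1+O(\epsilon))\frac{\phi(M)^2}{4\mu}.\tag{6}$$

Let $X'$ be a copy of $X$ that is independent of everything else, with corresponding $x'_s$ and $G'$. We shall construct discrete side information $V$, a function of the messages and $X'$, and use

$$h(Y_{\rm fr})\le H(V|X')+\sum_{i=1}^{n_r}h\big(Y_{\rm fr}(i)\,\big|\,V,X'\big).\tag{7}$$

Polynomials and rational functions carry the $L^2$ norm of the uniform probability measure on the circle.

#### Step 1: Finding the poles

Let $\Xi=e^{-\ell}I+G'\circ P_r$. Let $A_s$ be the map $\chi\mapsto x_s\chi$ on polynomials of degree less than $r$, so that $A_sA_s^*=(x_sx_s^*)\circ P_r$. Define

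$$Q_s=A_s^*\Xi^{-1}A_s,\qquad t_s=\operatorname{tr}\big[Q_s(I+Q_s)^{-1}\big]=\operatorname{tr}\big[(\Xi+A_sA_s^*)^{-1}A_sA_s^*\big].$$

We use an exchange argument known from leverage-score sampling [10]. Deleting the term of $x'_s$ from $\Xi$ can only increase $t_s$. Since the users are independent, the result has the law of $\operatorname{tr}[\Xi^{-1}((x'_sx_s'^*)\circ P_r)]$. If $\lambda_j$ are the eigenvalues of $G'\circ P_r$, it follows that

$$\mathsf E\sum_st_s\le\mathsf E\sum_j\frac{e^\ell\lambda_j}{1+e^\ell\lambda_j}\le\frac{\mathsf E\,\Phi_{G'}(r)}{\Lambda-\ell}=(1+O(\epsilon))\kappa N.\tag{8}$$

The second inequality holds because $y\mapsto\log(1+e^y\lambda_j)$ is convex and nonnegative.

Let $r_s$ be the number of eigenvalues of $Q_s$ that exceed $\Lambda$. Then $r_s\le(1+1/\Lambda)t_s$. We distinguish three kinds of users.

*Hidden users* have $r_s=0$. They satisfy $\|x_s\|_\Xi^2\le\operatorname{tr}Q_s\le(1+\Lambda)t_s$, and $V$ does not describe them.

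*Large users* have $r_s=r$. We include their identities and messages in $V$. Given $X'$, whether user $s$ is large depends only on its own message. If this has probability $p_s$, the user contributes entropy

$$p_s\log|\mathcal M|-(1-p_s)\log(1-p_s)\le p_s(1+\log|\mathcal M|).$$

By (8) and (5), the expected total is $O(N/r)\,(1+n_rB\Lambda)=o(N\Lambda)$.

*Small users* have $1\le r_s<r$. Some polynomial of unit norm and degree at most $r_s$ is orthogonal to the leading $r_s$ eigenvectors of $Q_s$. This is the annihilating polynomial familiar from Prony's method. Round the real and imaginary parts of its coefficients to multiples of $e^{-\ell}$, and call the result $\chi_s$. Since $\|x_s\|^2\le B$ and $\Xi\succeq e^{-\ell}I$, at large SNR

$$\tfrac12\le\|\chi_s\|\le2,\qquad \|x_s\chi_s\|_\Xi^2\le2\Lambda.\tag{9}$$

Describing $\chi_s$ takes $O(r_s\ell)$ nats.

#### Step 2: The cost of one pole

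For a finite multiset $\mathcal A$ in the open unit disc, let

$$q_{\mathcal A}(z)=\prod_{p\in\mathcal A}(1-\bar pz),\qquad \Theta_{\mathcal A}(z)=\prod_{p\in\mathcal A}\frac{z-p}{1-\bar pz},\qquad \mathcal H_{\mathcal A}=\{f/q_{\mathcal A}:\deg f<|\mathcal A|\}.$$

Let $P_{\mathcal A}=\sum ff^*$, summed over an orthonormal basis of $\mathcal H_{\mathcal A}$. We write $+$ for the union of multisets and $0^j$ for $j$ copies of the origin, so that $P_{0^j}=P_j$.

The standard orthogonal decomposition $\mathcal H_{\mathcal A+\mathcal B}=\mathcal H_{\mathcal A}\oplus\Theta_{\mathcal A}\mathcal H_{\mathcal B}$ [11] gives

$$P_{\mathcal A+\mathcal B}=P_{\mathcal A}+D_{\Theta_{\mathcal A}}P_{\mathcal B}D_{\Theta_{\mathcal A}}^*,\tag{10}$$

where $D_{\Theta_{\mathcal A}}$ is unitary. Put

$$\Sigma(\mathcal A)=I+e^{\Lambda'}G'\circ P_{\mathcal A},\qquad F(\mathcal A)=\log\det\Sigma(\mathcal A).$$

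By (10), $F(\mathcal A+\mathcal B)$ is obtained from $F(\mathcal B)$ by replacing $I$ with a larger matrix that does not depend on $\mathcal B$. For $E\succeq0$, the difference $\log\det(A+E)-\log\det A$ is nonincreasing in $A$. Hence the gains of $F$ diminish:

$$F(\mathcal A+\mathcal B+\{p\})-F(\mathcal A+\mathcal B)\le F(\mathcal B+\{p\})-F(\mathcal B).\tag{11}$$

The same argument shows that $\phi$ is concave. Clearly $\phi(0)=0$.

Divide the circle into $J$ equal closed arcs $I_1,\dots,I_J$, starting at $z=1$. Let $\rho=1-1/J$ and $d_0=\lceil\epsilon^3\Lambda\rceil$. Starting from $0^r$, perform $d_0$ rounds. In each round, for $b=1,\dots,J$, add a point of $\rho I_b$ that increases $F$ most.

Call the result $\mathcal A_\star$, and put $\Sigma_\star=\Sigma(\mathcal A_\star)$. Let $\alpha_b$ be the largest gain obtainable by adding one more point of $\rho I_b$ to $\mathcal A_\star$. All of these depend only on $X'$. By (11), every point chosen from $\rho I_b$ had gain at least $\alpha_b$.

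We next compare $P_{\mathcal A_\star}$ with the matrices $P_j$. The function $\varphi\mapsto\log|1-\rho e^{\mathrm i\varphi}|$ has mean zero and total variation at most $2\log(2J)$. Its sum over one point from each of $J$ equal arcs is therefore at most $2\log(2J)$ in modulus. Thus, for $\mathcal A=\mathcal A_\star+0^j$ with any $j\ge0$,

$$\big|\log|q_{\mathcal A}|\big|\le2d_0\log(2J)\le\epsilon\Lambda/8\quad\text{on the circle}.$$

This gives $P_{\mathcal A}\preceq e^{\epsilon\Lambda/4}D_{1/q_{\mathcal A}}P_{|\mathcal A|}D_{1/q_{\mathcal A}}^*$. For every $\Gamma\succeq0$, the ordered eigenvalues consequently satisfy

$$\lambda_l(\Gamma\circ P_{\mathcal A})\le e^{\epsilon\Lambda/2}\lambda_l(\Gamma\circ P_{|\mathcal A|}).\tag{12}$$

In particular,

$$d_0\sum_b\alpha_b\le F(\mathcal A_\star)\le\Phi_{G'}(r+d_0J).$$

Now $M$ is of order $\epsilon^6J\Lambda$, so $d_0J\ge M$. Concavity gives $\phi(r+d_0J)\le\kappa+\bar md_0J/N$. Also $\kappa N/(d_0J)=O(\epsilon^3m_0)$. Therefore the numbers

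$$\beta_b=\frac{\alpha_b+3N/J}{\Lambda'-\ell}\qquad\text{satisfy}\qquad \frac1J\,\mathsf E\sum_b\beta_b\le\bar m+O(\epsilon m_0).\tag{13}$$

#### Step 3: Choosing the arcs

Let $\Delta=\epsilon/J$, and let $I_b^\circ$ be $I_b$ with an angle $2\Delta$ removed at each end. A zero of $\chi_s$ is *attached* to arc $b$ if it lies within distance $\Delta$ of $I_b^\circ$. Its radial projection then lies in the interior of $I_b$.

Let $\nu_b$ be the conditional expectation, given $X'$, of the number of zeros attached to $b$, counted with multiplicity over all small users. By (8),

$$\mathsf E\sum_b\nu_b\le(1+O(\epsilon))\kappa N.\tag{14}$$

We *keep* arc $b$ if $\nu_b\beta_b\le n_rN/J$. Let $S$ be the set of instants $k$ such that $z_k\in I_b^\circ$ for some kept $b$. It depends only on $X'$.

For a small user, factor $\chi_s=\chi_s^{\rm near}\chi_s^{\rm far}$. Here $\chi_s^{\rm near}$ is monic, and its zeros are those attached to kept arcs.

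The Mahler measure of a polynomial is the geometric mean of its modulus on the circle. It is multiplicative, and for degree at most $r$ it lies between $2^{-r}$ times the norm and the norm. Hence $\chi_s^{\rm far}$ has Mahler measure $e^{O(r)}$. Its modulus at $z$ equals this measure times $\prod_\zeta|z-\zeta|/\max(1,|\zeta|)$, where the product runs over its zeros. Since $r=o(\Lambda)$, we obtain

$$|\chi_s^{\rm far}|\lesssim1\ \text{ on the circle},\qquad |1/\chi_s^{\rm far}|\lesssim1\ \text{ within }\Delta/2\text{ of every kept }I_b^\circ.\tag{15}$$

For hidden and large users, put $\chi_s^{\rm far}=1$. For all users, let $u_s=x_s\chi_s^{\rm far}$.

#### Step 4: Describing a small user

Fix a small user and drop the index $s$ from $x$, $u$ and $\chi$. For each zero $\zeta$ of $\chi^{\rm near}$, let $b(\zeta)$ be its arc and let $p_\zeta=\rho\zeta/|\zeta|$. Let $\mathcal B$ be the multiset of these points, and define

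$$\gamma=\prod_\zeta\gamma_\zeta,\qquad \gamma_\zeta(z)=\sqrt{\frac\rho{|\zeta|}}\;\frac{z-\zeta}{1-\bar p_\zeta z}.$$

For $|z|=1$ and $y=\big|z-\zeta/|\zeta|\big|$,

$$|\gamma_\zeta(z)|^2=\frac{y^2+(1-|\zeta|)^2/|\zeta|}{y^2+(1-\rho)^2/\rho}\le1 .$$

Omitting the two sample points adjacent to $\zeta/|\zeta|$, we get

$$\sum_k\log|\gamma_\zeta(z_k)|^{-2}\le2\sum_{l\ge1}\log\Big(1+\frac{N^2}{8J^2l^2}\Big)\le\frac{3N}J.\tag{16}$$

Cartan's lemma [12] states that a monic polynomial of degree $j\ge1$ has modulus at least $(\varrho/e)^j$ outside at most $j$ discs whose radii sum to at most $2\varrho$. Apply it with $\varrho=j/N$. The discs then contain $O(j)$ sample points, and $j\log(eN/j)=o(\Lambda)$ for $j\le r$.

Hence there is a set $\mathcal E$ of $O(r_s)$ instants outside which $|1/\chi^{\rm near}|\lesssim1$. We include in $\mathcal E$ the points omitted in (16). Until further notice, all vectors and matrices are restricted to the complement of $\mathcal E$.

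Multiplication by $\gamma$ is a contraction from $\mathcal H_{\mathcal A_\star}$ into $\mathcal H_{\mathcal A_\star+\mathcal B}$. Together with $|\gamma|\le1$, this gives

$$\widetilde\Sigma:=D_{1/\gamma}\,\Sigma(\mathcal A_\star+\mathcal B)\,D_{1/\gamma}^*\succeq\Sigma_\star .$$

If $A\succeq A'\succ0$, passing to principal submatrices cannot increase $\det A/\det A'$, because Schur complements are monotone. Thus (11) and (16) yield

$$\log\det\widetilde\Sigma-\log\det\Sigma_\star\le\sum_\zeta\Big(\alpha_{b(\zeta)}+\frac{3N}J\Big)=(\Lambda'-\ell)\sum_\zeta\beta_{b(\zeta)}.\tag{17}$$

By (9) we may write $x\chi=v+v'$, where $\|v'\|^2\le2\Lambda e^{-\ell}$ and $v=\sum_{s'}x'_{s'}f_{s'}$. Here the $f_{s'}$ are polynomials of degree less than $r$ with $\sum\|f_{s'}\|^2\le2\Lambda$. Each $f_{s'}/q_{\mathcal B}$ belongs to $\mathcal H_{\mathcal A_\star+\mathcal B}$ and has norm at most $J^r\|f_{s'}\|$. Moreover, $1/\chi^{\rm near}$ equals $1/(\gamma q_{\mathcal B})$ times a positive constant that is at most one. Consequently

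$$u=\frac v{\chi^{\rm near}}+\frac{v'}{\chi^{\rm near}},\qquad \Big\|\frac v{\chi^{\rm near}}\Big\|^2_{\widetilde\Sigma}\lesssim e^{-\Lambda'},\qquad \Big\|\frac{v'}{\chi^{\rm near}}\Big\|^2_{\Sigma_\star}\lesssim e^{-\ell}.$$

Choose coordinates in which $\Sigma_\star$ is the identity and $\widetilde\Sigma$ is diagonal. All diagonal entries are at least one. By (17), at most $\sum_\zeta\beta_{b(\zeta)}$ of them exceed $e^{\Lambda'-\ell}$. The remaining coordinates of $u$ have total squared modulus $\lesssim e^{-\ell}$.

We now return to $\mathbb C^N$. The restricted $\Sigma_\star$-norm of a vector is the least $\Sigma_\star$-norm of its extensions to $\mathcal E$. Hence $u$ has squared $\Sigma_\star$-distance $\lesssim e^{-\ell}$ from a subspace that is determined by $(\chi,X')$ and has dimension at most

$$\sum_\zeta\beta_{b(\zeta)}+O(r_s).$$

Also $\|u\|_{\Sigma_\star}\le\|u\|\lesssim1$ by (15). Project $u$ onto this subspace in the $\Sigma_\star$ inner product, and round its orthonormal coordinates to accuracy $e^{-\ell/2}$. At a cost of $\ell+o(\Lambda)$ nats per complex coordinate, this gives a vector $\hat u_s$ with

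$$\|u_s-\hat u_s\|^2_{\Sigma_\star}\lesssim e^{-\ell}.\tag{18}$$

We include in $V$ the list of the pairs $(\chi_s,\hat u_s)$ of all small users, *without the identities of these users*. We also include the indicator of the event

$$\mathcal G=\Big\{\operatorname{tr}G+\sum_st_s\le\Lambda^3\Big\},$$

which has probability $1-o(1)$ by Markov's inequality. The entropy of the list is at most the expected length of a prefix-free description. Therefore

$$H(V|X')\le\ell\,\mathsf E\sum_{b\ \rm kept}\nu_b\beta_b+O(\theta N\ell)+o(N\Lambda).\tag{19}$$

#### Step 5: The output given the description

Put $\hat u_s=0$ for hidden users and $\hat u_s=x_s$ for large users. Let

$$U=\sum_su_su_s^*,\qquad \hat U=\sum_s\hat u_s\hat u_s^* .$$

The matrix $\hat U$ is determined by $(V,X')$.

Since $\Xi\preceq e^{-\ell}\Sigma_\star$, Step 1 and (18) show that $\|u_s-\hat u_s\|_{\Sigma_\star}^2\lesssim t_se^{-\ell}$ for every user. Summing over the users and using (15), we have on $\mathcal G$

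$$U\lesssim\hat U+e^{-\ell}\Sigma_\star,\qquad \hat U\lesssim G\circ P_r+e^{-\ell}\Sigma_\star,\qquad \operatorname{tr}U\lesssim1.\tag{20}$$

It remains to account for the fading and for the far zeros. For $|\lambda|\le\lambda_D$, let

$$g(z)=z^{\lambda N}/\chi_s^{\rm far}(z),\qquad 0<\arg z<2\pi .$$

Then $x_{s,k}e^{2\pi\mathrm i\lambda k}=u_{s,k}\,g(z_k)$ for $k\in S$. On the closed $\Delta/2$-neighbourhood $\Omega$ of the kept arcs $I_b^\circ$, the function $g$ is holomorphic. By (15) it satisfies $|g|^2\lesssim e^{\mu N\Delta}\le e^{\epsilon\ell}$ there.

We approximate $g$ by a Laurent polynomial. Let

$$a_0=\lceil18/\Delta\rceil,\qquad d=a_0\lceil\ell\rceil,\qquad W(y)=\Big(\frac{1+y+\dots+y^{a_0-1}}{a_0}\Big)^{\lceil\ell\rceil}.$$

On the closed unit disc, $|W|\le1$ and $|1-W(y)|\le d\,|1-y|$. If in addition $|1-y|\ge\Delta/3$, then $|W(y)|\le e^{-\ell}$.

In Cauchy's formula for $g(z)$ over $\partial\Omega$, replace $1/(\zeta-z)$ by $(1-W(y))/(\zeta-z)$, where $y=z/\zeta$ if $|\zeta|\ge1$ and $y=\zeta/z$ otherwise. The result is a Laurent polynomial with exponents in $[-d,d]$. It is $O(d\sup_\Omega|g|)$ on the whole circle, and it differs from $g$ on $S$ by $O(\Delta^{-1}e^{-\ell}\sup_\Omega|g|)$.

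Let $P^\pm=D_z^{-d}P_{2d+1}D_z^d$. We have shown that $gg^*\lesssim e^{\epsilon\ell}(P^\pm+e^{-\ell}I)$ on $S$. Take the entrywise product with $u_su_s^*$, integrate against $f_H$, and sum over $s$. By (20), on the event $\mathcal G$,

$$G\circ R\lesssim e^{-(1-\epsilon)\ell}\,\hat\Sigma\quad\text{on }S,\qquad\text{where }\ \hat\Sigma=(e^\ell\hat U+\Sigma_\star)\circ P^\pm\succeq I.\tag{21}$$

The matrix $\hat\Sigma$ is determined by $(V,X')$. We show that it has few large eigenvalues. By (10), $P_r\preceq P_{\mathcal A_\star}$, and $D_z^jP_{\mathcal A_\star}D_z^{-j}\preceq P_{\mathcal A_\star+0^{2d}}$ for $0\le j\le2d$. Hence (20) gives, on $\mathcal G$,

$$D_z^d\,\hat\Sigma\,D_z^{-d}\lesssim I+e^{\Lambda'}(G+G')\circ P_{\mathcal A_\star+0^{2d}} .$$

Let $d_1=r+d_0J+2d$. By (12), the number of eigenvalues of $\hat\Sigma$ above $e^{\epsilon\ell}$ is at most the number of eigenvalues of $e^\Lambda(G+G')\circ P_{d_1}$ above $e^{\epsilon\Lambda/2}$. This in turn is at most

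$$\frac{2\big(\Phi_G(d_1)+\Phi_{G'}(d_1)\big)}{\epsilon\Lambda}.\tag{22}$$

We have $M\le d_1=O(\epsilon^{-3}M)$, so concavity gives $\phi(d_1)=O(\epsilon^{-3}\theta)=O(\epsilon^2)$. Thus (22) has expectation $O(\epsilon N)$. By interlacing, (22) also bounds the corresponding count for the restriction of $\hat\Sigma$ to $S$.

On $\mathcal G$, let $\mathcal W\subset\mathbb C^S$ be spanned by the eigenvectors of this restriction whose eigenvalues are at most $e^{\epsilon\ell}$. Off $\mathcal G$, let $\mathcal W=\{0\}$. Then

$$\mathsf E\dim\mathcal W\ge\frac NJ\,\mathsf E\,\#\{\text{kept arcs}\}-O(\epsilon N).\tag{23}$$

Multiply the $\mathcal W$-component of $Y_{\rm fr}(i)$ by $e^{(1-2\epsilon)\ell/2}$. This is a linear map determined by $(V,X')$. By (21) and the bound on $\mathsf E\operatorname{tr}G$, the resulting vector has expected energy at most $e^{\Lambda+o(\Lambda)}$. The Gaussian entropy bound gives

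$$h\big(Y_{\rm fr}(i)\,\big|\,V,X'\big)\le N\Lambda-(1-2\epsilon)\,\ell\,\mathsf E\dim\mathcal W+o(N\Lambda).\tag{24}$$

#### Step 6: Combining the bounds

Substitute (19), (23) and (24) into (7). By the rule for keeping arcs,

$$h(Y_{\rm fr})\le n_rN(\Lambda-\ell)+\ell\,\mathsf E\sum_{b=1}^J\min\Big(\nu_b\beta_b,\frac{n_rN}J\Big)+O(\epsilon n_rN\ell).$$

Bound each minimum by the geometric mean of its arguments, and apply the Cauchy–Schwarz inequality. By (13), (14), (6) and the identities $\theta m_0=\theta^2/\mu=n_r$,

$$\begin{aligned}\mathsf E\sum_b\min\Big(\nu_b\beta_b,\frac{n_rN}J\Big)&\le\Big(n_rN\cdot\mathsf E\sum_b\nu_b\cdot\frac1J\,\mathsf E\sum_b\beta_b\Big)^{1/2}\\&\le n_rN\Big(\frac{\phi(M)^2}{4\theta^2}+O(\epsilon)\Big)^{1/2}.\end{aligned}$$

So far we have used only $\phi(M)\le2\theta$, so the implied constants do not depend on $C_1$. Choose $C_1$ large, and then $\theta$ small. The hypothesis $\phi(M)\le2\theta(1-C_1\epsilon)$ now gives

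$$h(Y_{\rm fr})\le n_rN(\Lambda-2\epsilon\ell)$$

at large SNR. Since $\epsilon\ell=\theta\Lambda$, the lemma follows. ∎

### D. Proofs of the Propositions

*Proof of Proposition 1:* We use the Turán–Nazarov inequality [13]. If $p(\lambda)=\sum_kc_ke^{2\pi\mathrm ik\lambda}$ has at most $T$ nonzero coefficients and $E\subset[-\frac12,\frac12]$ has positive measure, then

$$\sum_k|c_k|\le(C_0/|E|)^{T-1}\sup_E|p|$$

with an absolute constant $C_0$. Take for $E$ the half of $[-\lambda_D/2,\lambda_D/2]$ on which $|p|$ is smallest. It follows that $R\succeq e^{-c'T}I$ on every slot, where $c'>0$ depends only on $f_H$.

Let $G$ now refer to the whole block. It is block diagonal with respect to the slots, so $G\circ R\succeq e^{-c'T}\operatorname{diag}G$. With $y_k=\log(1+e^\Lambda G_{kk})$, this gives

$$h(Y|X)\ge n_r\sum_k\mathsf E\,y_k-o(n\Lambda).$$

On the other hand, conditioning on $\lceil y_k\rceil$ shows that $h(Y_k(i))\le\mathsf E\,y_k+H(\lceil y_k\rceil)+O(1)$. The nonnegative integers $\lceil y_k\rceil$ have average mean $O(\Lambda)$, and hence average entropy $O(\log\Lambda)$. Thus $I(X;Y)=o(n\Lambda)$, and (5) completes the proof. ∎

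*Proof of Proposition 2:* Take $K=n_r$ users and $n=n_rB$. As in [1], the users send orthogonal pilots in $n_r$ out of every $L$ instants. In the other instants they send the QAM symbols of Section II. All symbols are scaled by a constant to meet the energy constraint.

Interpolate the pilots with the kernel $\operatorname{sinc}(t/L)\,\omega(t)$, where $\eta=1/(2L)-\lambda_D$. Its transform equals $L$ on the fading band and vanishes on all other translates of that band by multiples of $1/L$. It therefore reproduces the fading from an infinite noiseless pilot sequence.

By (2), the mean-squared estimation error is at most a constant times $1/\mathsf{SNR}$, except within $t_0=o(n)$ instants of the ends of the block. We send no data there. The detection argument of Section V-A and a union bound over at most $n_r\Lambda^2$ instants give $P_e\to0$. The sum pre-log is $n_r(1-n_r/L)(1-\delta)$. ∎
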